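# Complete Graphical Criteria for the Sign of Direct and Indirect Effects in Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria in mediation analysis describe when a formula equals a natural direct or indirect effect. We ask when a formula that may be biased still gives the sign of the effect, provided the effect has the same direction in all units. We give complete graphical criteria for the adjustment formulas for direct and indirect effects, allowing arbitrary sets of mediators and covariates. Each formula can be biased and yet always have the correct sign. If both always have the correct sign, however, then both are unbiased. We then ask when any function of the observed distribution gives the sign. For pathways along which no arrow is assumed absent, we show that the only obstruction is a structure we call a recanting tree. Both signs can be identified in diagrams where the nested counterfactual distribution is not identified and every adjustment set fails.

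**KEYWORDS:** adjustment, causal diagrams, mediation, monotonicity, natural direct and indirect effects, sign identification

## 1. Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are usually estimated by a pair of covariate-adjusted formulas. Shpitser and VanderWeele (2011) gave a graphical criterion under which both formulas are unbiased. Shpitser (2013) characterized the diagrams in which the underlying counterfactual distribution is identified by any method.

These results concern the value of an effect. The conclusion drawn from a mediation analysis is often only that a pathway is active, or that it is harmful. Such a conclusion might survive confounding that spoils the value, which raises two questions. First, in which diagrams does each adjustment formula give the correct sign? Second, in which diagrams does any formula do so? We answer the first question for all diagrams. We answer the second for a class of effects that includes the usual setting of causally ordered mediators, with any pattern of hidden confounding.

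The closest earlier results are sufficient conditions and counterexamples. Vansteelandt and VanderWeele (2012) identified natural effects within a treatment group, allowing treatment-mediator confounding. Fulcher et al. (2020) identified an indirect effect among the treated, allowing treatment-outcome confounding. The sufficiency parts of our Theorems 1 and 2 extend these results. Miles (2023) proposed that an indirect effect measure should vanish when no unit has an indirect effect, and should point the right way when all units agree. He showed that randomized interventional effects can violate both requirements. Our notion of sign-correctness adapts his requirements, and is related to the weakly causal estimands of Blandhol et al. (2022). To our knowledge, no complete graphical criterion has been given for either of our questions.

Section 2 fixes graphical terminology, and section 3 defines the effects and the notion of sign-correctness. Section 4 treats the adjustment formulas, and section 5 treats arbitrary formulas. Section 6 discusses the limits of the results. Background and proofs are in the appendices.

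## 2. Preliminaries on Graphs

Let $G$ be a directed acyclic graph whose nodes are measured or hidden. Every node counts as its own ancestor and descendant. We write $V\leftrightarrow W$ if $V$ and $W$ have a common hidden parent. In examples, each such edge stands for a separate hidden node.

A *walk* is a sequence of nodes in which consecutive nodes are joined by an arrow. Nodes and arrows may repeat. An interior position of a walk is a *collider* if both adjacent arrows point to it, and a *non-collider* otherwise. A walk is *open* given $Z$ if all of its colliders, and none of its non-colliders, are occupied by nodes of $Z$. For disjoint $S,T,Z$, the set $Z$ d-separates $S$ from $T$ exactly when no walk from $S$ to $T$ is open given $Z$ (Shachter, 1998).

A *model* for $G$ is a system of non-parametric structural equations $V=f_V(pa_V,\epsilon_V)$ with independent errors. An equation may ignore some of its arguments. We assume that every node takes finitely many values, and that the joint distribution of all nodes, hidden ones included, is strictly positive. The treatment $A$ is binary and the outcome $Y$ is real-valued. State spaces are otherwise unrestricted.

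## 3. Direct and Indirect Effects and Their Signs

Let $M$ and $C$ be disjoint sets of measured nodes containing neither $A$ nor $Y$. We call them mediators and covariates, but do not restrict their positions in $G$.

**Definition 1 (Natural effects)** The unit-level natural direct and indirect effects are
$$\Delta_D=Y_{1,M_0}-Y_0,\qquad \Delta_I=Y_1-Y_{1,M_0}.$$

The adjustment formulas for $E[\Delta_D]$ and $E[\Delta_I]$ are
$$\theta_D=\sum_{c,m}\{E[Y|1,m,c]-E[Y|0,m,c]\}P(m|0,c)P(c),$$
$$\theta_I=\sum_{c,m}E[Y|1,m,c]\{P(m|1,c)-P(m|0,c)\}P(c),$$
where $0$ and $1$ are values of $A$. Their sum is the adjustment formula for the total effect,
$$\theta_T=\sum_c\{E[Y|1,c]-E[Y|0,c]\}P(c).$$
Results for the other decomposition of the total effect follow by exchanging the treatment labels.

A unit-level effect $\Delta$ is *monotone* in a model if $\Delta\ge0$ almost surely or $\Delta\le0$ almost surely.

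**Definition 2 (Sign-correctness)** A function $\theta$ of the distribution of the measured nodes is *sign-correct* for $\Delta$ in $G$ if $\theta$ and $E[\Delta]$ have the same sign (negative, zero or positive) in every model for $G$ in which $\Delta$ is monotone. The *sign of $\Delta$ is identified* if some function is sign-correct for it.

The sharp null hypothesis $\Delta=0$ is a case of monotonicity. A nonzero value of a sign-correct formula therefore shows that the pathway is active, even if monotonicity is not assumed.

## 4. Sign Criteria for the Adjustment Formulas

Let $\Pi_D$ be the set of directed paths from $A$ to $Y$ that avoid $M$, and $\Pi_I$ the set of those that meet $M$. Let $\mathcal O(Z)$ be the set of walks from $A$ to $Y$ that are open given $Z\cup\{A\}$. Such a walk may return to $A$, but only as a collider.

**Definition 3 (Sign criteria)** The *direct criterion* holds if
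$$\mathcal O(C\cup M)=\Pi_D.$$
The *indirect criterion* holds if
$$\mathcal O(C)\,\triangle\,\mathcal O(C\cup M)=\Pi_I,$$
where $\triangle$ denotes symmetric difference.

The indirect criterion says that conditioning on the mediators changes the status of the indirect paths and of no other walk. Both criteria can be checked by graph searches that record the direction of the last arrow, whether $M$ or $C$ has been visited, and whether the walk is still directed.

**Theorem 1.** The following are equivalent.

1. The direct criterion holds.
2. In every model, $\theta_D=\sum_cE[\Delta_D|A=0,c]P(c)$.
3. The formula $\theta_D$ is sign-correct for $\Delta_D$.

**Theorem 2.** The following are equivalent.

1. The indirect criterion holds.
2. In every model, $\theta_I=\sum_cE[\Delta_I|A=1,c]P(c)$.
3. The formula $\theta_I$ is sign-correct for $\Delta_I$.

Thus each formula can be sign-correct in only one way. It must be a covariate-standardized effect among the untreated, in the direct case, or among the treated, in the indirect case. Together the two criteria leave no room for bias.

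**Corollary 1.** Both $\theta_D$ and $\theta_I$ are sign-correct if and only if $\theta_D=E[\Delta_D]$ and $\theta_I=E[\Delta_I]$ in every model.

The criteria simplify in the most common setting. Say that $V$ is *confounded with* $W$ if some walk from $V$ to $W$ begins with an arrow into $V$, is open given $C$, and has no interior node in $\{A\}\cup M$.

**Corollary 2.** Suppose that $C$ contains no descendant of $A$, and that every mediator is a child of $A$ and an ancestor of $Y$.

(a) $\theta_D$ is sign-correct if and only if neither $A$ nor any mediator is confounded with $Y$.

(b) $\theta_I$ is sign-correct if and only if $A$ is confounded with no mediator and no mediator is confounded with $Y$.

If either condition fails, the corresponding formula is nonzero in some model with $\Delta_D=\Delta_I=0$.

In this setting the criteria are therefore also complete for the weaker requirement that a formula vanish under the sharp null.

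For examples, start from the triangle $A\to M\to Y$, $A\to Y$, with $C$ empty. If we add $A\leftrightarrow Y$, only $\theta_I$ is sign-correct. If we add $A\leftrightarrow M$ instead, only $\theta_D$ is. If we add $M\leftrightarrow Y$, neither is. If we add $A\to L\to Y$ and $L\leftrightarrow Y$ to the triangle and take $C=\{L\}$, then $\theta_I$ is sign-correct, although $L$ is a confounded consequence of treatment.

Finally, consider $A\to M_1\to M_2\to Y$, $A\to Y$, $M_2\leftrightarrow Y$, with $M=\{M_1,M_2\}$ and $C$ empty. Both criteria hold, so both formulas are unbiased despite mediator-outcome confounding. The assumption in Corollary 2 that mediators are children of $A$ therefore cannot be dropped. The example also shows that the necessity part of Theorem 2 of Shpitser and VanderWeele (2011) needs a further hypothesis when there are several mediators. We do not use that result.

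## 5. A Sign Criterion for Arbitrary Formulas

In this section hidden nodes have no parents, as in the usual representation of a latent projection.

Let $J$ be a nonempty set of children of $A$ that are ancestors of $Y$, and fix $b\in\{0,1\}$. Let $\Delta_J$ be the change in $Y$ when the value of $A$ supplied to the equations of $J$ moves from $0$ to $1$, while all other equations receive $b$. Let $R$ be the set of nodes on directed paths from $J$ to $Y$, endpoints included.

**Definition 4 (Saturated pathway)** The set $J$ is *saturated* if every two nodes of $\{A\}\cup R$ are joined by an arrow.

Saturation means that no direct effect along the pathway is assumed absent. It places no restriction on hidden confounding or on the rest of the diagram.

A set $F$ of measured nodes is a *C-tree with root* $V\in F$ if it is connected by bidirected edges within $F$, and each of its nodes has a directed path to $V$ within $F$ (cf. Shpitser and Pearl, 2006). The union of all C-trees with root $V$ is again one, and we denote it by $\langle V\rangle$.

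**Definition 5 (Recanting tree)** A C-tree with root in $R$ is *recanting* for $J$ if it contains a node of $J$, and also contains $A$ or a child of $A$ outside $J$.

For a set $F$ of measured nodes, let
$$Q[F]=\sum_uP(u)\prod_{V\in F}P(v|pa_V),$$
where $u$ ranges over the values of the hidden nodes. Each $Q[\langle V\rangle]$ is identified, as we recall in Appendix A. Let $\mathcal F$ consist of the maximal sets among $\langle V\rangle$, $V\in R$. For $j\in\{0,1\}$, let $q_j$ be the product of the $Q[F]$, $F\in\mathcal F$, evaluated at $A=j$ when $F$ meets $J$ and at $A=b$ otherwise. Put
$$\theta_J=\sum y\,(q_1-q_0),$$
summing over the values of all measured ancestors of $Y$ other than $A$.

**Theorem 3.** Let $J$ be saturated. The sign of $\Delta_J$ is identified if and only if there is no recanting tree for $J$.

If there is none, $\theta_J$ is sign-correct. If there is one, there are two models with binary measured variables and the same observed distribution, with $\Delta_J=0$ in the first, and $\Delta_J\ge0$ and $E[\Delta_J]>0$ in the second. There is also such a pair in which the first model has $\Delta_J\le0$ and $E[\Delta_J]<0$.

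**Corollary 3.** (a) Suppose $\Pi_D$ consists of the arrow $A\to Y$. The sign of $\Delta_D$ is identified if and only if $\langle Y\rangle$ contains neither $A$ nor a child of $A$ other than $Y$.

(b) Suppose $M\ne\emptyset$ is the set of all intermediate nodes on directed paths from $A$ to $Y$, and every two nodes of $\{A,Y\}\cup M$ are joined by an arrow. The sign of $\Delta_I$ is identified if and only if $\langle Y\rangle\cap M=\emptyset$ and $A\notin\langle V\rangle$ for every $V\in M$.

For comparison, identifying the nested counterfactual distribution requires an identified total effect and no *recanting district* (Shpitser, 2013). Such a district is a bidirected-connected set of ancestors of $Y$, in the graph with $A$ removed, that contains children of $A$ both inside and outside $J$. For the sign, only sets with a single root matter.

As an example, add $M\leftrightarrow C_1\leftrightarrow Y$ and $C_1\to C_2\to Y$ to the triangle. The district $\{M,C_1,Y\}$ is recanting, so the distribution of $Y_{1,M_0}$ is not identified. For every $C\subseteq\{C_1,C_2\}$, the mediator is confounded with $Y$, so neither adjustment formula is sign-correct. Yet $\langle M\rangle=\{M\}$ and $\langle Y\rangle=\{Y\}$, so both signs are identified. A sign-correct formula for the indirect effect is
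$$\sum_{m,c_1,c_2}E[Y|1,m,c_1,c_2]\,P(c_1|1,m)\,\{P(m|1)-P(m|0)\}.$$
If we also add $C_1\to Y$, the district becomes a recanting tree, and neither sign is identified.

## 6. Discussion

We have characterized the diagrams in which each adjustment formula gives the sign of a monotone effect. For saturated pathways, we have also characterized those in which any formula does. Under monotonicity a sign-correct adjustment formula also bounds the size of the effect. For instance, Theorem 2 gives $|E[\Delta_I]|\ge|\theta_I|\min_cP(A=1|c)$.

The results have three limitations. First, the counterexamples for Theorems 1 and 2 may use variables with more than two values, so we do not claim completeness within binary models for those theorems. Second, the proof of sufficiency in Theorem 3 uses positivity given the hidden variables, which is stronger than positivity of the observed distribution.

Third, Theorem 3 is false without saturation. Consider $A\to M_1\to M_2\to Y$, $A\to Y$, $M_1\leftrightarrow Y$, in which every C-tree is a single node. Let $A$ and the hidden node $U$ be independent fair bits, and write $\oplus$ for addition modulo 2. Compare the systems
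$$M_1=A\oplus U,\quad M_2=M_1,\quad Y=M_2\oplus U$$
and
$$M_1=U,\quad M_2=M_1,\quad Y=M_2\oplus U\oplus A,$$
where each equation independently returns a fresh fair bit instead with probability $1/2$. Replacing $U$ by $U\oplus A$ shows that the observed distributions agree. The indirect effect is nonnegative with mean $1/8$ in the first system, and zero in the second. A criterion for arbitrary formulas on unsaturated pathways remains open.

## Appendix A (Technical Preliminaries)

We split the treatment into one copy for each outgoing arrow, following Robins and Richardson (2010). Call $A$ and its children *ports*. A walk from $A$ *leaves through* the child $W$ if it begins with $A\to W$. It leaves through the port $A$ if it begins with an arrow into $A$.

Let $t$ assign $0$ or $1$ to each port. For $V\ne A$, let $V^t$ be the value of $V$ when each child $W$ of $A$ receives $t_W$ in place of $A$. Let $P_t$ be the joint distribution of the $V^t$ given $A=t_A$, and let $E_t$ be its expectation. This distribution is strictly positive. If $t$ is constantly $a$, it equals $P(\cdot|A=a)$.

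For Theorem 3 we use the following result.

**Theorem A** (Tian and Pearl, 2002, Lemmas 1 and 2). Let $S'\subseteq S$ be sets of measured nodes. Then $Q[S']$ is computable from $Q[S]$ if $S'$ is a bidirected-connected component of $S$, or if $S'$ contains every parent in $S$ of each of its members.

Start with the set of all measured nodes, for which $Q$ is the observed distribution. Alternately restrict to the nodes with a directed path to $V$ within the current set, and to the bidirected-connected component of $V$. Each step retains $\langle V\rangle$, and the process stops at a C-tree with root $V$. It therefore computes $\langle V\rangle$ in polynomial time and identifies $Q[\langle V\rangle]$.

## Appendix B (Proofs)

We begin with three lemmas needed for soundness.

**Lemma 1.** Suppose $t_W=1$ whenever a path of $\Pi_D$ leaves through $W$, and $t_W=0$ whenever a path of $\Pi_I$ does. Then $Y^t=Y_{1,M_0}$.

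*Proof.* Expand the equation of $Y$ by repeated substitution, stopping at $A$. The occurrences of $A$ correspond to the directed paths from $A$ to $Y$. Both counterfactuals set an occurrence to $0$ if its path meets $M$, and to $1$ otherwise. ∎

**Lemma 2.** Let $T$ and $Z$ be disjoint sets not containing $A$, and let $S$ be a set of ports. If no walk from $A$ to $T$ that is open given $Z\cup\{A\}$ leaves through $S$, then $P_t(T|Z)$ does not depend on $t_S$.

*Proof.* Replace each arrow $A\to W$ by $A_W\to W$, where $A_W$ is a new independent fair bit representing the port $W$. Then $P_t$ is the distribution of the remaining nodes given that the ports equal $t$. It suffices to show that, in the new graph, $Z$ and the ports outside $S$ d-separate $S$ from $T$.

Otherwise take an open walk from $S$ to $T$, and keep the part from its last visit to $S$. Any interior port on it is a collider, and so is $A$, since the $A_W$ have no parents. Read in $G$, this walk is open given $Z\cup\{A\}$ and leaves through $S$, a contradiction. ∎

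**Lemma 3.** Let $\pi\in\mathcal O(Z)$ be a directed path leaving through $W$. If $W$ has a descendant in $Z$, then $\mathcal O(Z)$ contains a non-directed walk that visits every node of $\pi$.

*Proof.* We have $W\notin Z$. Take a shortest directed path from $W$ to $Z$. Insert it, followed by its reversal, into $\pi$ at $W$. The only collider of the resulting walk is the turning point, which is also its only visit to $Z$. ∎

We will repeatedly use one observation. A walk that avoids $M$ belongs to both or neither of $\mathcal O(C)$ and $\mathcal O(C\cup M)$, and a walk that meets $M$ belongs to at most one. Their symmetric difference thus consists of the walks in either set that meet $M$.

For completeness we build a model from a walk $\omega=(V_0,\dots,V_n)$ that has $V_0\ne Y$, $V_n=Y$, and exactly one occurrence of $A$. Attach a bit $X_i$ to each position, and orient the path $X_0,\dots,X_n$ as in $\omega$. With independent errors $\epsilon_i$ uniform on $\{1,2,3,4\}$, set
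$$X_i=\mathbf 1\{\epsilon_i\le1+\text{the sum of the parents of }X_i\}.$$
Each node on the walk is the vector of the bits at its positions. All other nodes are independent fair bits. This is a strictly positive model for $G$ with binary $A$.

**Lemma 4.** Let $B$ be a set of interior bits. If $B$ is exactly the set of colliders, then $\mathrm{Cov}(X_0,X_n|B)$ is nonzero and has sign $(-1)^{|B|}$ at every value of $B$. Otherwise $X_0$ and $X_n$ are independent given $B$.

*Proof.* The second claim is d-separation on a path. For the first, fix a value of $B$. The table of joint probabilities of $X_0$, $X_n$ and this value is a product of $2\times2$ matrices taken along the walk. Up to positive constants, the factors are:

- $\mathrm{diag}(3,1)$ for each bit without parents;
- $\begin{pmatrix}3&1\\2&2\end{pmatrix}$ or its transpose for each arrow whose head is not a collider;
- $\begin{pmatrix}1&2\\2&3\end{pmatrix}$ or $\begin{pmatrix}3&2\\2&1\end{pmatrix}$ for each collider, according as its value is $1$ or $0$.

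The collider matrices have negative determinant, and the others have positive determinant. The determinant of the table has the sign of the covariance. ∎

Write $\theta_D(X_n)$, $\theta_I(X_n)$ and $\theta_T(X_n)$ for the formulas with $X_n$ in place of $Y$.

**Lemma 5.** Suppose $X_n$ is not a descendant of the bit $A$ on the oriented path. If $\theta_D(X_n)\ne0$, then $\theta_D$ is not sign-correct. The same holds for $\theta_I$.

*Proof.* Encode the bits of $Y$ by the real number
$$Y=\pm X_n+\sum_{i<n:\,V_i=Y}\eta^iX_i,\qquad 0<\eta<1/2.$$
The encoding is one-to-one, so the children of $Y$ can recover its bits. All bit equations are nondecreasing, and $X_n$ is unaffected by treatment. Hence $\Delta_D\ge0$ and $\Delta_I\ge0$ for either choice of sign. The formula equals $\pm\theta(X_n)+O(\eta)$, which is negative for a suitable sign and small $\eta$. ∎

**Proof of Theorem 1.**

*(1) implies (2).* Let $K$ be the set of ports through which paths of $\Pi_D$ leave. By Lemma 3, no node of $K$ has a descendant in $C\cup M$. Let $t$ be $1$ on $K$ and $0$ on the other ports, including $A$. Lemma 1 gives $Y^t=Y_{1,M_0}$. Also $(M^t,C^t)=(M,C)$ on the event $A=0$.

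All walks in $\mathcal O(C\cup M)$ leave through $K$, so Lemma 2 gives
$$E[Y|1,m,c]=E_t[Y|m,c]=E[Y_{1,M_0}|A=0,m,c].$$
Subtract $E[Y|0,m,c]=E[Y_0|A=0,m,c]$ and average over $P(m|0,c)P(c)$.

*(2) implies (3).* The effect $\Delta_D$ is a function of the errors other than $\epsilon_A$. Let $w$ be the conditional expectation of $\mathbf 1\{A=0\}/P(A=0|C)$ given those errors. Then $\theta_D=E[w\Delta_D]$. Positivity gives $w>0$ almost surely, so $\theta_D$ has the sign of $E[\Delta_D]$ whenever $\Delta_D$ is monotone.

*(3) implies (1).* Suppose a path of $\Pi_D$, of length $n$, is not in $\mathcal O(C\cup M)$. In its model, with $Y=X_n$, Lemma 4 gives $\theta_D=0$. But $\Delta_D\ge0$ and $E[\Delta_D]=4^{-n}$.

The only other way for the criterion to fail is for $\mathcal O(C\cup M)$ to contain a non-directed walk. Its part from the last visit to $A$ is also open and non-directed. In the model of that part, Lemma 4 shows that $E[X_n|1,m,c]-E[X_n|0,m,c]$ has the same strict sign for all $m,c$. Thus $\theta_D(X_n)\ne0$, and Lemma 5 applies. ∎

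**Proof of Theorem 2.**

*(1) implies (2).* The criterion says that $\Pi_I\subseteq\mathcal O(C)$, and that no other walk in $\mathcal O(C)$ or $\mathcal O(C\cup M)$ meets $M$. In particular, every walk in $\mathcal O(C\cup M)$ avoids $M$. Let $H$ be the set of ports through which paths of $\Pi_I$ leave, and $K$ the set through which walks of $\mathcal O(C\cup M)$ leave. By Lemma 3, no node of $H$ has a descendant in $C$.

We claim that no walk from $A$ to $M$ that is open given $C\cup\{A\}$ leaves through $K$. Suppose $\rho$ does, and stop it at its first visit to $M$. Let $\omega\in\mathcal O(C\cup M)$ leave through the same port $W$. Follow $\rho$, retrace it to the initial occurrence of $W$, and continue along $\omega$ from there.

If $W\in C\cup\{A\}$, both walks continue from $W$ along arrows into $W$, so the junction is a collider. Otherwise both continue along arrows out of $W$, so the junction is a non-collider, unless $\omega$ ends there. In each case the junction is open. The new walk visits $M$ only at its turning point. It lies in $\mathcal O(C\cup M)$ if that point is a collider, and in $\mathcal O(C)$ otherwise. It is not directed, which contradicts the criterion and proves the claim.

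The claim implies $H\cap K=\emptyset$. A directed path to $Y$ that leaves through $H$ avoids $C$. It must therefore meet $M$, since otherwise its port would be in $K$. Let $s$ be $0$ on $H$ and $1$ elsewhere. Then $Y^s=Y_{1,M_0}$ by Lemma 1, and $C^s=C$ on the event $A=1$.

Let $r$ be $1$ on $K$ and $0$ elsewhere. Lemma 2 gives $P(m|0,c)=P_r(m|c)$ by the claim, and $E[Y|1,m,c]=E_r[Y|m,c]$ by the definition of $K$. Every walk in $\mathcal O(C)$ leaves through $H\cup K$, where $r$ and $s$ agree. A third application of Lemma 2 yields
$$\sum_mE[Y|1,m,c]P(m|0,c)=E_r[Y|c]=E_s[Y|c]=E[Y_{1,M_0}|A=1,c].$$
Subtract this from $E[Y|1,c]=E[Y_1|A=1,c]$ and average over $P(c)$.

*(2) implies (3).* Argue as in Theorem 1, with $A=1$ in place of $A=0$.

*(3) implies (1).* Suppose a path of $\Pi_I$, of length $n$, lies in neither $\mathcal O(C)$ nor $\mathcal O(C\cup M)$. In its model, with $Y=X_n$, Lemma 4 gives $\theta_T=\theta_D=0$, and hence $\theta_I=0$. But $\Delta_I\ge0$ and $E[\Delta_I]=4^{-n}$.

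The only other way for the criterion to fail is for a non-directed walk $\omega$ in one of the two sets to meet $M$. Let $\tau$ be its part from the last visit to $A$. If $\tau$ meets $M$, it is non-directed and lies in exactly one of the two sets. In its model, Lemma 4 shows that exactly one of $\theta_T(X_n)$ and $\theta_D(X_n)$ is nonzero. Hence $\theta_I(X_n)\ne0$, and Lemma 5 applies.

If $\tau$ avoids $M$, take the part of $\omega$ from its last visit to $M$ to the next visit to $A$, and append $\tau$. The result starts in $M$, never returns to $M$, is open given $C\cup\{A\}$, and contains $A$ once, as a collider $X_j$. This is the bias-amplifying pattern used by Pearl and Paz (2010). In its model,
$$\theta_I(X_n)=\sum_cP(c)\,d_1(c)\,d_2(c),$$
where
$$d_1(c)=E[X_n|A=1,X_0=1,c]-E[X_n|A=1,X_0=0,c],$$
$$d_2(c)=P(X_0=1|A=1,c)-P(X_0=1|A=0,c).$$

By Lemma 4, $d_1$ has a constant strict sign. For $d_2$, note that the bits before position $j$ are independent of those after it. Condition on the colliders after $j$ and sum out the other bits there. The probability that $X_j=1$ given the earlier bits becomes $(1+X_{j-1}+p)/4$, where $p$ is the conditional mean of $X_{j+1}$. This transition matrix has positive determinant. The matrix product in Lemma 4, applied to $X_0,\dots,X_j$, then shows that $d_2$ also has a constant strict sign. Hence $\theta_I(X_n)\ne0$, and Lemma 5 applies. ∎

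**Proof of Corollary 1.** Unbiased formulas are sign-correct. Conversely, the two criteria give $\mathcal O(C)=\Pi_D\cup\Pi_I$. Let $L$ be the set of ports through which these paths leave. By Lemma 3, no node of $L$ has a descendant in $C$.

Each of $Y_0$, $Y_1$ and $Y_{1,M_0}$ has the form $Y^t$, and $Y^t$ depends only on $t_L$. If we set all other ports to $a$, then $E_t[Y|c]=E[Y^t|A=a,c]$. By Lemma 2 this does not depend on $a$, so it equals $E[Y^t|c]$. Now apply part (2) of Theorems 1 and 2. ∎

**Proof of Corollary 2.** No directed path from $A$ meets $C$, so the criteria can fail only through non-directed walks.

A walk confounding $A$ with $Y$ violates the direct criterion. A walk confounding a mediator $V$ with $Y$, preceded by $A\to V$, violates both criteria. A walk confounding $A$ with a mediator, followed by a directed path to $Y$, violates the indirect criterion.

For the converses, cut walks into pieces at their visits to $\{A\}\cup M$. The last piece of a non-directed walk in $\mathcal O(C\cup M)$ begins with an arrow into its first node. Otherwise it would be the whole walk, and its first collider would be a descendant of $A$ in $C$. This proves (a).

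Now assume the condition in (b), and take a walk in $\mathcal O(C)$ or $\mathcal O(C\cup M)$ that meets $M$. The first piece to reach $M$ must begin with an arrow out of $A$, so it is the initial piece. If the walk is in $\mathcal O(C)$, it is directed, because a first collider would be a proper descendant of $A$ in $C\cup\{A\}$. If it is in $\mathcal O(C\cup M)$, consider the piece after its last visit to $M$. Either that piece confounds a mediator with $Y$, or its reversal confounds $A$ with a mediator. Both are excluded, which proves (b).

Finally, in the models used with Lemma 5, treatment affects only the bits on an initial directed segment ending at a collider in $C\cup M$. Under the present assumptions, $Y$ cannot lie on that segment. Hence $\Delta_D=\Delta_I=0$. ∎

**Proof of Theorem 3.** We first prove soundness. Take distinct $V,V'\in R$. By saturation we may assume $V\to V'$. If $\langle V\rangle$ and $\langle V'\rangle$ intersect or are joined by a bidirected edge, their union is a C-tree with root $V'$, so $\langle V\rangle\subseteq\langle V'\rangle$. The members of $\mathcal F$ are therefore disjoint and share no hidden parents. Their union $S$ contains $R$.

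Let $X$ be the set of measured ancestors of $Y$ outside $\{A\}\cup R$, and $U$ the set of hidden nodes. No node of $X$ is a descendant of $J$. Since the hidden nodes are independent, the sums defining the factors of $q_j$ combine to give
$$q_j(x,r)=\sum_u w(x,u)\prod_{V\in R}P(v|pa_V),\qquad w(x,u)=P(u)\prod_{V\in S\setminus R}P(v|pa_V).$$

Suppose there is no recanting tree. A member of $\mathcal F$ that meets $J$ then contains neither $A$ nor any child of $A$ outside $J$. In the display, the factors of $J$ are thus evaluated at $A=j$, and every other factor involving $A$ is evaluated at $A=b$. Nodes of $S\setminus R$ have no parents in $R$. So $w(x,u)$ is positive and depends on neither $j$ nor $r$.

Let $X_b$ be the value of $X$ when $A$ is set to $b$. The event $\{X_b=x,U=u\}$ is determined by errors outside $R$, and has positive probability for every $x,u$. Given this event, the product over $R$ is the distribution of $R$ when $J$ receives $j$ and the other children receive $b$. Therefore
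$$\theta_J=\sum_{x,u}w(x,u)\,E[\Delta_J|X_b=x,U=u],$$
which is sign-correct.

We now prove completeness, adapting the parity construction of Shpitser and Pearl (2006). Let $F$ be a recanting tree with root $V$. By saturation, $A\to V$. If $V\ne Y$, then $Y\notin F$ and $V\to Y$, and we set $Y=\mathbf 1\{\xi\le(1+V)/4\}$ with $\xi$ uniform on $[0,1]$. All other measured nodes outside $F$ are independent fair bits.

Choose a spanning tree of the bidirected edges of $F$. For each of its edges, place an independent fair bit in a common hidden parent of the endpoints. Let $h_W$ be the sum modulo 2 of the bits on the edges at $W$. Then $\bigoplus_{W\in F}h_W=0$. The $h_W$ with $W\ne V$ are independent and fair, because the edge bits can be recovered from them by successively removing leaves.

Give each node of $F\setminus\{V\}$ a *successor* among its children in $F$. If $A\in F$, let its successor be $V$. For $W\in F$, set
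$$W=h_W\oplus\epsilon_W\oplus\bigoplus\{W':W\text{ is the successor of }W'\},$$
where the $\epsilon_W$ are independent Bernoulli$(1/4)$. Put $\nu=\bigoplus_{W\in F}\epsilon_W$, so that $0<P(\nu=1)<1/2$.

In each case below we add or delete one term. After this change, for fixed errors, and fixed $A$ if $A\notin F$, the map from $(h_W)_{W\ne V}$ to the values of $F\setminus\{V\}$ is triangular and hence bijective. These nodes are therefore independent fair bits, independent of the errors, and of $A$ if $A\notin F$.

*Case 1: $V\in J$.* If $A\in F$, delete $A$ from the equation of $V$. Otherwise $F$ contains a child of $A$ outside $J$, and we add $A$ to that child's equation. In both situations, summing the equations of $F$ gives $V=A\oplus\nu$. Thus $P(V=1|a)$ is strictly increasing in $a$. No equation of $J$ uses $A$, so $\Delta_J=0$. Put $Z=A$.

*Case 2: $V\notin J$.* Choose $Z\in F\cap J$. By saturation, $Z\to V$. Delete $Z$ from its successor's equation, and let $B$ denote the right-hand side of the equation of $Z$. Summing gives $V=B\oplus\nu$, where $A$, $B$ and $\nu$ are independent.

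No equation now uses $Z$, so we may change it without affecting other nodes. Let $Z$ return $B$ or $A$ according to an independent fair coin. It is the only node of $J$ that uses $A$, so $\Delta_J=0$. We have $P(Z=1|a)=1/4+a/2$. Also $P(B=z|a,z)$ equals $2/3$ if $z=a$ and $1$ otherwise. Hence $P(V=1|a,z)$ is strictly increasing in $z$ for each $a$.

In either case, now let $V$ return $1-Z$ instead with probability $\eta$, independently of all else. This is the first model, and it is strictly positive. For $\eta=0$ it has $\Delta_J=0$. For $\eta>0$ it has $\Delta_J\le0$ and $E[\Delta_J]<0$. For small $\eta$, the observed conditional probabilities above remain strictly increasing. The measured nodes outside $\{A,Z,V,Y\}$ are independent fair bits, independent of that set.

The second model ignores the hidden nodes. Generate $A$ and the nodes outside $\{A,Z,V,Y\}$ as independent fair bits. With independent uniform errors, set
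$$V=\mathbf 1\{\xi_V\le P(V=1|A)\}$$
in Case 1, and
$$Z=\mathbf 1\{\xi_Z\le P(Z=1|A)\},\qquad V=\mathbf 1\{\xi_V\le P(V=1|A,Z)\}$$
in Case 2, using the probabilities of the first model. If $V\ne Y$, keep the equation of $Y$.

This model uses only arrows of $G$, is strictly positive, and has the same observed distribution as the first. Raising the value supplied to $J$ can only increase $V$, and hence $Y$, and it increases $Y$ with positive probability. In Case 2 this uses the fact that $V\notin J$, so that $V$ receives $b$ throughout. Thus $\Delta_J\ge0$ and $E[\Delta_J]>0$. No function of the observed distribution has the correct sign in both models. ∎

**Proof of Corollary 3.** For (a), take $J=\{Y\}$ and $b=0$. Then $R=\{Y\}$, and $\Delta_J=\Delta_D$ by Lemma 1. For (b), take $J=M$ and $b=1$. Then $R=M\cup\{Y\}$ and $\Delta_J=\Delta_I$. A C-tree with root $Y$ is recanting exactly when it meets $M$, and one with root in $M$ is recanting exactly when it contains $A$. Both claims now follow from Theorem 3. ∎

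## References

Blandhol, C., Bonney, J., Mogstad, M. and Torgovitsky, A. (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Fulcher, I.R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E.J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *Journal of the Royal Statistical Society B*, **82**, 199-214.

Miles, C.H. (2023). On the causal interpretation of randomised interventional indirect effects. *Journal of the Royal Statistical Society B*, **85**, 1154-1172.

Pearl, J. (2001). Direct and indirect effects. In *Uncertainty in Artificial Intelligence*, **17**, 411-420.

Pearl, J. and Paz, A. (2010). Confounding equivalence in causal inference. In *Uncertainty in Artificial Intelligence*, **26**. arXiv:1203.3505.

Robins, J.M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, **3**, 143-155.

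Robins, J.M. and Richardson, T.S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Shachter, R.D. (1998). Bayes-Ball: the rational pastime. In *Uncertainty in Artificial Intelligence*, **14**, 480-487.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, **37**, 1011-1035.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of the 21st National Conference on Artificial Intelligence*, 1219-1226.

Shpitser, I. and VanderWeele, T.J. (2011). A complete graphical criterion for the adjustment formula in mediation analysis. *International Journal of Biostatistics*, **7**, Article 16.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. In *Uncertainty in Artificial Intelligence*, **18**, 519-527.

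Vansteelandt, S. and VanderWeele, T.J. (2012). Natural direct and indirect effects on the exposed: effect decomposition under weaker assumptions. *Biometrics*, **68**, 1019-1027.
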